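# The least distortion of a Poincaré disk representation of von Mises populations: An application to Busemann scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Biswas and Prusty (2026) place each von Mises population in the Poincaré disk and compare populations by a Busemann score. Their representation reproduces the angular Fisher information but not the radial information. This paper determines how far it can be improved. Among all maps from the full von Mises family into the disk, the least distortion of the Fisher–Rao distance is an explicit constant $L$, numerically $1.128$. The angular representation has distortion about $1.523$. An optimal map follows the radial information below a threshold concentration and the angular information above it. For continuously differentiable representations, $L^2$ is the least possible ratio between the largest and smallest asymptotic variances of the estimated score, over all populations and preferred directions. No rotation-equivariant map into a hyperbolic space of finite dimension has distortion below $L$, but we construct a non-equivariant map into the three-dimensional ball that does. We also find the least distortion of the von Mises–Fisher family on the $p$-sphere in the hyperbolic ball of dimension $p+1$.

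## 1 Introduction

### 1.1 One radius cannot match two information coefficients

Some angular responses have a best value that is known in advance. The axis of postoperative astigmatism is an example. A comparison of two treatments should then account for where each population points and how tightly it is concentrated.

Banerjee, Biswas and Prusty (2026) combine these features geometrically. The mean direction of a von Mises population becomes an angle in the Poincaré disk, and its concentration becomes a radius. A Busemann function based at the preferred direction then ranks the populations. They choose the radius so that the disk metric agrees with the Fisher information for the mean direction. They point out that the information for concentration is not matched, and that the score does not stabilize variance.

Some mismatch is unavoidable, because the von Mises information metric does not have constant curvature. In this respect it differs from the wrapped Cauchy family, whose parameter space is naturally hyperbolic (McCullagh, 1996). We ask how small the mismatch can be when the representation is chosen freely.

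### 1.2 Distortion criterion

The distortion of a map is the ratio between the largest and smallest factors by which it multiplies distances. For a regular disk representation, its square is also the factor by which the variance of the estimated score can vary. The criterion therefore measures both of the limitations above. Holland (1973) studies the related question of exact covariance stabilization in Euclidean coordinates.

Said, Bombrun and Berthoumieu (2017) write the von Mises–Fisher information metric as a warped product, prove completeness and report negative curvature. Najafi, Sharifi-Najjar and Ueno (2026) describe its dually flat structure, and Jang et al. (2026) determine the curvature of the wrapped normal family. These works concern the intrinsic geometry of the models.

The closest results on optimal maps come from cartography. Milnor (1969) proves that the azimuthal equidistant projection has least distortion on a spherical cap. Kloeckner (2015) gives bounds for local maps from manifolds of higher curvature to manifolds of lower curvature. Our lower bound uses Milnor's comparison of radius and circumference, together with a standard volume-growth argument. Here the domain is unbounded, its curvature varies, and the equidistant projection has infinite distortion. Attainment rests instead on monotonicity properties of Bessel ratios. We derive these from the Riccati equation, in the manner of Segura (2021). The three-dimensional example uses the minimal surfaces of Uhlenbeck (1983).

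Section 2 defines the criterion. Section 3 states the sharp bound, its inferential consequence and its extensions. Section 4 gives numerical values. The appendices contain the information calculations and the proofs. All decimals are numerical evaluations of exact formulas, and no proof depends on them.

## 2 Population representation and distortion criterion

### 2.1 Sampling model and Fisher distance

The von Mises density is
$$
\frac{\exp\{\kappa\cos(\theta-\mu)\}}{2\pi I_0(\kappa)},\qquad 0\le\theta<2\pi,\quad \kappa\ge0,
$$
where $I_\nu$ is the modified Bessel function of the first kind. The natural parameter $\eta=\kappa e^{i\mu}$ identifies the family $\mathcal M$ with the plane. Put
$$
A(\kappa)=\frac{I_1(\kappa)}{I_0(\kappa)},\qquad B(\kappa)=A'(\kappa),\qquad C(\kappa)=\kappa A(\kappa).
$$
The Fisher metric is
$$
ds_F^2=B(\kappa)\,d\kappa^2+C(\kappa)\,d\mu^2=dr^2+f(r)^2d\mu^2, \tag{1}
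$$
where
$$
r(\kappa)=\int_0^\kappa\sqrt{B(s)}\,ds,\qquad f\{r(\kappa)\}=\sqrt{C(\kappa)}. \tag{2}
$$
Write $d_F$ for the associated Fisher–Rao distance.

### 2.2 Representations and their distortion

Let $\mathbb H^N$ be the unit ball of $\mathbb R^N$ with metric $4|dz|^2/(1-|z|^2)^2$ and distance $d_H$. The disk is $\mathbb H^2$. For any map $T:\mathcal M\to\mathbb H^N$, define
$$
a(T)=\inf_{\eta\ne\eta'}\frac{d_H(T\eta,T\eta')}{d_F(\eta,\eta')},\qquad
b(T)=\sup_{\eta\ne\eta'}\frac{d_H(T\eta,T\eta')}{d_F(\eta,\eta')},\qquad
\operatorname{dist}(T)=\frac{b(T)}{a(T)}.
$$
The distortion is infinite if $a(T)=0$ or $b(T)=\infty$. It is unchanged when $d_H$ is multiplied by a constant. The results therefore hold for targets of any constant negative curvature.

A *radial representation* with profile $\rho$ has the form
$$
T(\kappa e^{i\mu})=\tanh(\rho/2)\,e^{i\mu}. \tag{3}
$$
The profile vanishes at zero and may be written as a function of $\kappa$ or of $r$. In these coordinates the disk metric is $d\rho^2+\sinh^2\!\rho\,d\mu^2$. The radial and angular stretches of (3) are thus
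$$
\frac{d\rho}{dr}\qquad\text{and}\qquad\frac{\sinh\rho}{f}. \tag{4}
$$
The representation $T_F$ of Banerjee, Biswas and Prusty has profile $\operatorname{arsinh}\sqrt C$. Its angular stretch is one.

### 2.3 Distortion as a variance ratio

For a preferred direction $\xi=e^{i\mu_0}$, the Busemann function on the disk is
$$
\beta_\xi(z)=\log\frac{|\xi-z|^2}{1-|z|^2}.
$$
A representation $T$ gives the population $\eta$ the score $\beta_\xi(T\eta)$. Suppose that $T$ is continuously differentiable. By the delta method, the score at the maximum likelihood estimate from $n$ observations has asymptotic variance $v_T(\eta,\xi)/n$, where
$$
v_T(\eta,\xi)=\nabla(\beta_\xi\circ T)^\top\,\mathcal I(\eta)^{-1}\,\nabla(\beta_\xi\circ T) \tag{5}
$$
and $\mathcal I$ is the information matrix. Suprema and infima of $v_T$ are taken over all $\eta$ and $\xi$. For a radial representation, rotation invariance gives the same range when $\xi$ is held fixed.

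**Proposition 1 (Variance ratio).** *If $T:\mathcal M\to\mathbb H^2$ is continuously differentiable and $\inf v_T>0$, then $T$ is a diffeomorphism onto the disk, and*
$$
\inf v_T=a(T)^2,\qquad \sup v_T=b(T)^2 .
$$

Appendix B.4 proves this identification.

## 3 Optimal representation with unrestricted concentrations

### 3.1 The sharp bound in the disk

Define
$$
L=\sup_{\kappa>0}\ \frac{\int_0^\kappa\sqrt{B(s)}\,ds}{\sqrt2\,\operatorname{arsinh}\sqrt{C(\kappa)/2}} . \tag{6}
$$

**Theorem 1 (Least distortion).** *The supremum in (6) is attained at a unique concentration $\kappa_*$, and $1<L<\sqrt2$.*

*(a) Every map $T:\mathcal M\to\mathbb H^2$ has $\operatorname{dist}(T)\ge L$.*

*(b) Let $T_*$ be the radial representation with profile*
$$
\rho_*(\kappa)=
\begin{cases}
\dfrac1{\sqrt2\,L}\displaystyle\int_0^\kappa\sqrt{B(s)}\,ds, & \kappa\le\kappa_*,\\[3mm]
\operatorname{arsinh}\sqrt{C(\kappa)/2}, & \kappa\ge\kappa_*.
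\end{cases} \tag{7}
$$
*It is a continuously differentiable diffeomorphism onto the disk, with $a(T_*)=1/(\sqrt2L)$ and $b(T_*)=1/\sqrt2$. Hence $\operatorname{dist}(T_*)=L$.*

*(c) Every map into the disk with distortion $L$ agrees with $T_*$ on $\{\kappa\le\kappa_*\}$, up to an isometry of the disk.*

Appendices B.1–B.3 give the proof. Part (a) assumes neither symmetry nor differentiability. Two constraints produce the constant. The volume occupied by highly concentrated populations forces $b(T)\ge1/\sqrt2$. At such a scale, the circle of populations with concentration $\kappa_*$ is too short to surround a hyperbolic disk of the corresponding radius.

Numerically, $L\approx1.128$ and $\kappa_*\approx5.68$. Below the threshold, every optimal map has constant radial stretch. An angular calibration, with $C/2$ in place of $C$, can be used above it. The radial stretch of $T_F$ tends to $1/\sqrt2$ as $\kappa\to\infty$, by (14) below. Thus $\operatorname{dist}(T_F)\ge\sqrt2>L$.

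### 3.2 Variance bound and confidence interval

The score associated with $T_*$ is
$$
\beta_*(\mu,\kappa;\mu_0)=\log\{\cosh\rho_*(\kappa)-\sinh\rho_*(\kappa)\cos(\mu-\mu_0)\}. \tag{8}
$$
Take independent von Mises samples of sizes $n_1,n_2\to\infty$, with $n_1/(n_1+n_2)$ converging to a limit in $(0,1)$. For a representation $T$, let $\widehat\Delta_T$ be the difference of the two scores at the separate likelihood estimates. For a constant $c>0$, consider the interval
$$
\widehat\Delta_T\ \pm\ c\sqrt{n_1^{-1}+n_2^{-1}} \tag{9}
$$
for the population score difference. Its width is known before sampling. Fix $0<\alpha<1$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

**Corollary 1 (Limit of variance stabilization).** *Let $T:\mathcal M\to\mathbb H^2$ be continuously differentiable.*

*(a) We have $\sup v_T\ge L^2\inf v_T$. Equality holds for $T_*$, for which $1/(2L^2)\le v_{T_*}\le1/2$.*

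*(b) For $T_*$ and $c=z/\sqrt2$, the limiting coverage of (9) lies between $1-\alpha$ and $2\Phi(Lz)-1$ at every fixed pair of populations and every preferred direction.*

*(c) For any $T$ and $c$, if the limiting coverage is at least $1-\alpha$ at all these configurations, then its supremum over them is at least $2\Phi(Lz)-1$.*

The proof appears in Appendix B.4. A sample size chosen for a prescribed asymptotic precision of (8), with no knowledge of the populations, is at most $L^2$ times the size that knowledge of the variances would allow. No continuously differentiable disk representation gives a smaller factor for its own score.

### 3.3 Additional dimensions and rotational symmetry

A larger ball gives a representation more room. Call $T:\mathcal M\to\mathbb H^N$ *rotation-equivariant* if $T(e^{i\varphi}\eta)=U_\varphi T(\eta)$ for some continuous action $U$ of the circle group by isometries of $\mathbb H^N$. Distances under such a map do not depend on the origin chosen for the angles.

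**Theorem 2 (Symmetry breaking).**

*(a) For every finite $N\ge2$, the least distortion of a rotation-equivariant map $\mathcal M\to\mathbb H^N$ is $L$.*

*(b) There is a continuously differentiable map $\mathcal M\to\mathbb H^3$ with distortion strictly less than $L$.*

Appendix C proves both parts. In finite dimension, improving on $L$ therefore requires both an extra dimension and a loss of symmetry, and these two changes suffice. The example is planar at moderate concentrations and slightly bent at high concentrations. Theorem 2 concerns distances only, since Proposition 1 requires a two-dimensional target.

### 3.4 Directions on a sphere

Let $\mathcal M_p$ be the von Mises–Fisher family on $S^p\subset\mathbb R^{p+1}$, so that $\mathcal M_1=\mathcal M$. Replace $A$ by $I_{(p+1)/2}/I_{(p-1)/2}$ and define $B,C,r,f$ as before. The Fisher metric is (1), with $d\mu^2$ the round metric of $S^p$ (Said, Bombrun and Berthoumieu, 2017).

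**Theorem 3 (Spherical populations).** *For every $p\ge1$, the least distortion of a map $\mathcal M_p\to\mathbb H^{p+1}$ is*
$$
L_p=\max_{\kappa>0}\ \frac{\int_0^\kappa\sqrt{B(s)}\,ds}{\sqrt{2p}\,\operatorname{arsinh}\sqrt{C(\kappa)/(2p)}} .
$$
*It is attained by a radial map. Moreover, $1<L_p<2/\sqrt3$ for every $p\ge2$.*

Appendices B.1 and B.2 prove this together with the circular case. An optimal profile is given in (19).

## 4 Numerical illustration

### 4.1 Radii and variance ranges

The integral in (2) was evaluated from Bessel function values by Simpson's rule with difference corrections. Table 1 compares the two representations.

**Table 1.** Disk radii and ranges of the variance factor as the mean direction varies. The last column is doubled, so that both variance columns have overall supremum one.

| $\kappa$ | Radius, $T_F$ | Radius, $T_*$ | Range of $v_{T_F}$ | Range of $2v_{T_*}$ |
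|---|---|---|---|---|
| 0 | 0 | 0 | [1, 1] | [0.785, 0.785] |
| 1 | 0.303 | 0.206 | [0.701, 1] | [0.785, 0.830] |
| 2 | 0.464 | 0.350 | [0.480, 1] | [0.785, 0.910] |
| 3 | 0.547 | 0.438 | [0.432, 1] | [0.785, 0.965] |
| 5 | 0.633 | 0.534 | [0.450, 1] | [0.785, 0.999] |
| 10 | 0.727 | 0.641 | [0.476, 1] | [0.869, 1] |
| $\to\infty$ | 1 | 1 | [0.5, 1] | [1, 1] |

The overall variance ratio is about $2.32$ for $T_F$ and $1.27$ for $T_*$. Using the closed-form profile $\operatorname{arsinh}\sqrt{C/2}$ at all concentrations gives about $1.51$. When (9) is calibrated to a minimum limiting coverage of 95%, its largest limiting coverage is about 99.7% for $T_F$ and 97.3% for $T_*$.

### 4.2 Cataract-axis fits

Banerjee, Biswas and Prusty report $(\widehat\mu,\widehat\kappa)=(0.3066,1.5675)$ for 20 SNARE records and $(0.5402,1.5887)$ for 19 VECTIS records, with $\mu_0=0$. Both concentrations lie in the range covered by Theorem 1(c). At these fits, (8) gives scores of $-0.556$ and $-0.457$. The nominal 95% interval of Corollary 1(b) is $-0.10\pm0.44$. As in their analysis, the estimate favours SNARE and the data do not exclude equal scores. The interval is a large-sample approximation.

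## 5 Discussion

The angular calibration can be improved, and (6) is the exact limit of improvement within the disk. The same constant limits the variance stabilization of Busemann scores drawn from one representation for all preferred directions. It does not constrain arbitrary functions of the parameters.

Changing the representation changes the estimand. At a common positive concentration, $T_F$ and $T_*$ order populations in the same way. At unequal concentrations, their score nulls generally differ. The variance comparison is therefore not a comparison of power.

The lower bound uses arbitrarily large concentrations. We have not determined the optimum on a bounded concentration range. The gain in Theorem 2(b) comes from a small perturbation, and the least distortion in $\mathbb H^3$ remains open.

## References

Banerjee, B., Biswas, S. and Prusty, D. (2026). Hyperbolic inference for treatment comparisons relative to a preferred direction: An application to astigmatism axes. arXiv:2602.07740, version dated 20 November 2026.

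Holland, P. W. (1973). Covariance stabilizing transformations. *Annals of Statistics* **1**, 84–92.

Jang, H. C., Lee, J., Negera, N., Plotnick, K. and Wang, A. (2026). Fisher geometry of circular wrapped normals: Completion and curvature. arXiv:2610.37985.

Kloeckner, B. (2015). Curvatures and anisometry of maps. *Communications in Analysis and Geometry* **23**. arXiv:1403.4197.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Annals of Statistics* **24**, 787–808.

Milnor, J. (1969). A problem in cartography. *American Mathematical Monthly* **76**, 1101–1112.

Najafi, B., Sharifi-Najjar, M. and Ueno, R. (2026). Dually flat structure of von Mises–Fisher distributions. arXiv:2610.39249.

NIST. *Digital Library of Mathematical Functions*, Sections 10.25, 10.29 and 10.40.

Said, S., Bombrun, L. and Berthoumieu, Y. (2017). Warped Riemannian metrics for location-scale models. arXiv:1707.07163.

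Segura, J. (2021). Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds. arXiv:2105.02524.

Uhlenbeck, K. K. (1983). Closed minimal surfaces in hyperbolic 3-manifolds. In *Seminar on Minimal Submanifolds*, Annals of Mathematics Studies **103**, 147–168.

## Appendix A. Information geometry and Bessel ratios

### A.1 Differential identities

We work with general $p\ge1$ and put $k=1/\sqrt{2p}$. In the appendices, primes on $f$ and on profiles denote $d/dr$, and a dot denotes $\kappa\,d/d\kappa$.

The Bessel recurrences and expansions (NIST) give $B=1-A^2-pA/\kappa$ and
$$
\begin{aligned}
A&=\frac{\kappa}{p+1}-\frac{\kappa^3}{(p+1)^2(p+3)}+O(\kappa^5)&&(\kappa\to0),\\
A&=1-\frac p{2\kappa}+\frac{p(p-2)}{8\kappa^2}+O(\kappa^{-3})&&(\kappa\to\infty).
\end{aligned}
$$
Also $B>0$, because it is a variance. Set $V=\kappa^2B=\kappa^2-C^2-pC$ and $w=V/C$. Differentiation gives
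$$
\begin{aligned}
\dot r&=\sqrt V, & \dot V&=pC+(2-p)V-2CV,\\
\dot C&=C(1+w),\qquad & \dot w&=(1-w)(p+w)-2V .
\end{aligned} \tag{10}
$$
As $\kappa\to0$,
$$
V\sim\frac{\kappa^2}{p+1},\qquad 1-w\sim\frac{2\kappa^2}{(p+1)(p+3)}. \tag{11}
$$
As $\kappa\to\infty$, we have $V\to p/2$, $w\to0$ and $r\to\infty$.

By (11), $w<1$ near zero. At a first point with $w=1$, (10) would give $\dot w<0$, which is impossible. Hence $0<w<1$, a classical inequality. It implies $\dot V\le C\{\max(p,2)-2V\}$. Gronwall's inequality then yields
$$
2V<\max(p,2). \tag{12}
$$
From (10),
$$
f'=\frac{1+w}{2\sqrt w},\qquad (f')^2=1+q^2f^2,\qquad\text{where } q=\frac{1-w}{2\sqrt V}. \tag{13}
$$

In particular $f(r)\ge r$. The Fisher metric thus dominates the Euclidean metric $dr^2+r^2d\mu^2$, with equality along radii. It is complete, the distance to the uniform population is $r$, and opposite points at radius $r$ are at distance $2r$.

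### A.2 A monotonicity property

**Lemma 1.** *The function $q$ has positive derivative and increases from $0$ to $k$. Moreover, $r^{-1}\log f(r)\to k$ as $r\to\infty$. For each $0<c<k$, the function $\operatorname{arsinh}\{cf(r)\}-cr$ first decreases and then increases.*

*Proof.* The limits of $q$ follow from those of $V$ and $w$ and from (11). Using (10) and $C=V/w$,
$$
\frac{\dot q}{q}=-\frac{\dot w}{1-w}-\frac{\dot V}{2V}=\frac{1+w}{w(1-w)}\,G,\qquad G=V-(1-w)\Big(w+\frac p2\Big).
$$
By (11), $G\sim\kappa^2/\{(p+1)(p+3)\}$ is positive near zero. At a zero of $G$, (10) gives $\dot w=-w(1-w)$ and $\dot V=V(\dot w/w+1+w)=2wV$. At that point,
$$
\dot G=\dot V-\Big(1-2w-\frac p2\Big)\dot w=w(1-w)\Big(1+\frac p2\Big)>0 .
$$
So $G$ has no first zero, and $\dot q>0$.

Next, $f'/f=(q^2+f^{-2})^{1/2}\to k$, which gives the growth rate. Finally, for every $c>0$,
$$
\frac d{dr}\operatorname{arsinh}(cf)=c\left(\frac{1+q^2f^2}{1+c^2f^2}\right)^{1/2}. \tag{14}
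$$
This is less than $c$ while $q<c$, and greater than $c$ once $q>c$. ∎

### A.3 The rescaled angular profile

Put $h=\operatorname{arsinh}(kf)$ and $\sigma=(h'/k)^2$. By (14) and Lemma 1, $\sigma<1$, and $\sigma\to1$ at both ends of $(0,\infty)$. Hence $h(r)/r<k$, and this ratio tends to $k$ at both ends. It attains a minimum
$$
a_*=\min_{r>0}\frac{h(r)}r=\frac k{L_p}\in(0,k). \tag{15}
$$
By (12) and (13),
$$
\sigma=\frac{(1+w)^2}{4w+2V/p}>
\begin{cases}
(1+w)^2/(4w+2)\ge1/2, & p=1,\\
(1+w)^2/(4w+1)\ge3/4, & p\ge2.
\end{cases} \tag{16}
$$
Integrating $h'=k\sqrt\sigma$ proves $1<L<\sqrt2$, and $1<L_p<2/\sqrt3$ for $p\ge2$.

**Lemma 2.** *For $p=1$, the minimum in (15) is attained at a unique $r_*$. We have $h'(r_*)=a_*$, and $h'$ is strictly increasing on $[r_*,\infty)$.*

*Proof.* Let $y=(1-w)/(1+w)\in(0,1)$. Then $(f')^2=1/(1-y^2)$, so $\dot y>0$ by (13) and Lemma 1. The definition of $\sigma$ and (10) give
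$$
\sigma=\frac1{(1-y^2)(1+C/2)},\qquad \frac{dy}{d\log C}=(1+y)\Big\{\frac{C(1-y^2)}2-y\Big\}.
$$
Write $Y=C/(2+C)=1-\sigma(1-y^2)$, so that $C(1-y^2)/2=Y/\sigma$. Then
$$
\frac{d\sigma}{d\log C}=\frac{2y}{1-y}(Y-\sigma y)-\sigma Y=y^2(1-\sigma)E(y,\sigma),
$$
where
$$
E(y,\sigma)=\frac2{y(1-y)}-\frac\sigma{y^2}-\frac{\sigma(2+\sigma)}{1-\sigma}.
$$
Since $\sigma>1/2$ by (16),
$$
\frac{\partial E}{\partial y}=\frac{2\{y(2y-1)+\sigma(1-y)^2\}}{y^3(1-y)^2}>\frac{5y^2-4y+1}{y^3(1-y)^2}>0 .
$$
At a critical point of $\sigma$ we have $E=0$, so the second derivative of $\sigma$ there is positive. There is therefore at most one critical point. There is at least one, because $\sigma<1$ has limit one at both ends. Thus $h'$ strictly decreases and then strictly increases.

At any minimizer $r_*$ in (15), $h'(r_*)=h(r_*)/r_*=a_*$. On the decreasing part, $h'(r)$ is smaller than its average $h(r)/r$. So $r_*$ lies on the increasing part, where $h'=a_*$ has only one solution. ∎

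## Appendix B. Proofs of the sharp bounds

### B.1 The lower bound

Let $T:\mathcal M_p\to\mathbb H^{p+1}$ have finite distortion, and write $a=a(T)$ and $b=b(T)$. After an isometry, $T(0)=0$. Let $D_r$ be the open Fisher ball of radius $r$ about zero. We show that
$$
b\ge k\qquad\text{and}\qquad \sinh(ar)\le bf(r)\quad\text{for all }r>0. \tag{17}
$$

The set $T(D_r)$ lies in the hyperbolic ball of radius $br$. The inverse of $T$ is $1/a$-Lipschitz on this set. Comparing volumes gives
$$
a^{p+1}\int_0^rf(s)^p\,ds\le\int_0^{br}\sinh^ps\,ds .
$$
Take logarithms, divide by $r$ and let $r\to\infty$. Lemma 1 gives $pk\le pb$.

The second inequality follows Milnor's argument. The map $T$ is continuous and injective, so it is open by invariance of domain. Hence $T(D_r)$ is a bounded open neighbourhood of zero whose boundary lies in $T(\partial D_r)$. A diameter of the ball meets this boundary on both sides of zero.

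The preimages of two such points are joined within $\partial D_r$ by an arc of length at most $\pi f(r)$. The image of this arc stays at distance at least $ar$ from zero and joins opposite directions. Its length is therefore at least $\pi\sinh(ar)$. It is also at most $b\pi f(r)$. This proves (17).

The function $x/\operatorname{arsinh}x$ is strictly increasing for $x>0$. Thus (17) implies
$$
\frac ba\ \ge\ \frac{br}{\operatorname{arsinh}\{bf(r)\}}\ \ge\ \frac{kr}{h(r)}\qquad\text{for all }r>0, \tag{18}
$$
and the second inequality is strict unless $b=k$. Maximizing over $r$ gives $\operatorname{dist}(T)\ge L_p$.

### B.2 An optimal profile

Define
$$
\rho(r)=a_*r+M(r),\qquad M(r)=\min_{s\ge r}\{h(s)-a_*s\}. \tag{19}
$$
The function $h(s)-a_*s$ is nonnegative, vanishes at zero and tends to infinity. So the minimum exists and $\rho(0)=0$.

The function $M$ is nondecreasing. Let $r<\tilde r$, and let $s$ attain $M(r)$. If $s\ge\tilde r$, then $M(\tilde r)=M(r)$. Otherwise, $h'<k$ gives
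$$
M(\tilde r)-M(r)\le h(\tilde r)-h(s)-a_*(\tilde r-s)\le(k-a_*)(\tilde r-r).
$$
All difference quotients of $\rho$ therefore lie in $[a_*,k]$.

Taking $s=r$ in (19) shows that $\rho\le h$. Put $\ell=\operatorname{arsinh}(a_*f)\le h$. By Lemma 1, $\ell(r)-a_*r$ first decreases from zero and then increases. For $s\ge r$, it follows that
$$
\ell(r)-a_*r\le\max\{0,\ \ell(s)-a_*s\}\le h(s)-a_*s .
$$
Minimizing over $s$ gives $\ell\le\rho$. Hence $a_*f\le\sinh\rho\le kf$.

The radial map with profile $\rho$ is a bijection onto $\mathbb H^{p+1}$, and both stretches in (4) lie in $[a_*,k]$. It multiplies the length of every curve, and so every distance, by a factor in this interval. Its distortion is at most $k/a_*=L_p$. With Appendices A.3 and B.1, this proves Theorem 3.

For $p=1$, Lemma 2 gives $M=0$ on $[0,r_*]$ and $M(r)=h(r)-a_*r$ on $[r_*,\infty)$. So (19) is the profile (7), with $r(\kappa_*)=r_*$. The two pieces have the same derivative at $r_*$. The map is smooth at the origin, because $r(\kappa)$ is an odd analytic function. Since its distortion cannot be below $L$, we have $a(T_*)=a_*$ and $b(T_*)=k$. This proves Theorem 1(a) and (b).

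### B.3 Uniqueness below the threshold

Let $p=1$, $T(0)=0$ and $\operatorname{dist}(T)=L$. Equality in (18) at $r_*$ forces $b=k$ and $a=a_*$.

The Jordan curve $T(\partial D_{r_*})$ has interior $T(D_{r_*})$, so it winds once around zero. It stays at distance at least $a_*r_*$ from zero. Its length is thus at least $2\pi\sinh(a_*r_*)$, with equality only for the circle of that radius. Its length is also at most $2\pi kf(r_*)$, which is the same number. So the curve is that circle, and $T$ multiplies arc length along it by exactly $k$. After a rotation or reflection, $T=T_*$ on $\partial D_{r_*}$.

Fix $\eta\in\partial D_{r_*}$ and $0<s<r_*$. Consider the point at distance $a_*s$ from zero on the radius to $T\eta$. Its preimage lies within Fisher distance $s$ of zero and within $r_*-s$ of $\eta$. By the Euclidean comparison in Appendix A.1, the only such point is the one at distance $s$ on the radius to $\eta$. Hence $T=T_*$ on $D_{r_*}$. ∎

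### B.4 Variances and coverage

*Proof of Proposition 1.* The hyperbolic gradient of $\beta_\xi$ is the unit vector pointing away from $\xi$. At a given point, it runs through all unit vectors as $\xi$ runs around the circle. By (5), $v_T$ is the squared Fisher norm of the image of this vector under the adjoint of $dT$. The extreme values of $v_T(\eta,\cdot)$ are therefore the squared singular values of $dT$ at $\eta$, computed in the two metrics.

If $\inf v_T>0$, then $T$ is a local diffeomorphism. A lift of a path of finite length has finite length, so by completeness it extends along the whole path. Thus $T$ is a covering map. It is a diffeomorphism, because the disk is simply connected. Comparing lengths of curves gives $a(T)^2\ge\inf v_T$ and $b(T)^2\le\sup v_T$. Singular values are limits of distance ratios, which gives the reverse inequalities. ∎

*Proof of Corollary 1.* The inequality in (a) is trivial if $\inf v_T=0$. Otherwise it follows from Proposition 1 and Theorem 1. These results also give the statement for $T_*$, whose singular values are at least $a_*$.

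Let $v_1,v_2$ be the variance factors of the two populations. By independence and the delta method, the limiting coverage of (9) is $2\Phi(c/\sqrt{\bar v})-1$, where
$$
\bar v=\lim\frac{n_2v_1+n_1v_2}{n_1+n_2}.
$$
The coverage is one if $\bar v=0$. Part (b) follows from the bounds on $v_{T_*}$.

For (c), take the two populations equal, so that $\bar v=v_T(\eta,\xi)$. The coverage condition gives $c\ge z\sup\sqrt{v_T}\ge Lz\inf\sqrt{v_T}$. Now let $v_T(\eta,\xi)$ approach its infimum. ∎

## Appendix C. Representations in higher-dimensional balls

Throughout this appendix, $p=1$, $k=1/\sqrt2$ and $a_*=k/L$.

### C.1 Equivariant maps

Let $T:\mathcal M\to\mathbb H^N$ be rotation-equivariant, with $0<a\le b<\infty$. The action fixes $T(0)$, which we move to the centre. Then $U_\varphi=e^{\varphi X}$ for a skew-symmetric matrix $X$ with eigenvalues in $i\mathbb Z$.

Take $\eta$ at Fisher radius $r$. Let $T\eta$ have hyperbolic radius $\rho\le br$ and unit direction $\nu$. The orbits of $\eta$ and $T\eta$ have speeds $f(r)$ and $|X\nu|\sinh\rho$. Hence
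$$
af(r)\le|X\nu|\sinh\rho\le bf(r).
$$
The first inequality gives $af(r)\le\|X\|\sinh(br)$. Letting $r\to\infty$ and using Lemma 1 yields $b\ge k$.

For every integer $j$, $|1-e^{ij\pi}|\le2|j|$. Thus $|\nu-U_\pi\nu|\le2|X\nu|$. Since $d_F(\eta,-\eta)=2r$, the hyperbolic law of cosines gives
$$
\sinh(ar)\le\sinh\frac{d_H\{T\eta,T(-\eta)\}}2=\frac{|\nu-U_\pi\nu|}2\sinh\rho\le bf(r).
$$
So (17) holds, and (18) gives $b/a\ge L$. The map $T_*$ into an equatorial disk attains this value. This proves Theorem 2(a). ∎

### C.2 A slightly bent plane

Let $\iota:\mathbb H^2\to\mathbb H^3$ be the equatorial inclusion.

**Lemma 3.** *Fix $0<s_1<s_2$. There are $c>0$ and, for small $t>0$, smooth maps $Q_t:\mathbb H^2\to\mathbb H^3$ with the following properties. The error terms are uniform over the disk.*

*(i) $Q_t=\iota$ on the closed disk of hyperbolic radius $s_1$ about zero.*

*(ii) $\|dQ_t\|\le1+O(t)$ everywhere, and $\|dQ_t\|\le1-ct^2$ at radii at least $s_2$.*

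*(iii) $d_H(Q_tx,Q_tx')\ge\{1-O(t)\}\,d_H(x,x')$ for all $x,x'$.*

*Proof.* We start from the construction of Uhlenbeck (1983). Let $(S,g_0)$ be a closed oriented surface of curvature $-1$, and let $\omega$ be a nonzero holomorphic quadratic differential on it. The tensor $\operatorname{Re}\omega$ is trace-free and satisfies the Codazzi equation for every metric conformal to $g_0$. Let $\pm\lambda$ be its eigenvalues relative to $g_0$. The function $\lambda^2$ is smooth.

For the metric $e^{2u}g_0$ and second fundamental form $t\operatorname{Re}\omega$, the Gauss equation in $\mathbb H^3$ is
$$
\Delta_{g_0}u=e^{2u}-1+t^2\lambda^2e^{-2u}.
$$
At $t=0$ it has the solution $u=0$, and the linearization $\Delta_{g_0}-2$ is invertible on Hölder spaces. The implicit function theorem gives smooth solutions
$$
u_t=t^2u_1+O(t^4),\qquad (2-\Delta_{g_0})u_1=-\lambda^2,
$$
with the expansion valid in any fixed $C^j$ norm. By the strong maximum principle, $u_1<0$ on $S$. Compactness then gives $e^{u_t}\le1-ct^2$ for some $c>0$.

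Lift these data to the universal cover $\mathbb H^2$. By the fundamental theorem of surfaces, data on a simply connected surface that satisfy the Gauss and Codazzi equations are the two fundamental forms of an immersion. Call it $P_t:\mathbb H^2\to\mathbb H^3$, and give it the same position and orthonormal frame as $\iota$ at the origin. The frame solves a linear differential system. Its coefficients, with their derivatives, differ by $O(t)$ from those for $\iota$. Hence $P_t-\iota=O(t)$ in $C^2$ on compact sets.

Choose a smooth function $\chi$ with values in $[0,1]$ that is zero at radii at most $s_1$ and one at radii at least $s_2$. In ball coordinates, put
$$
Q_t=\iota+\chi\,(P_t-\iota).
$$
Uniformly on $\mathbb H^2$, its induced metric is $\{1+O(t)\}g_0$ and its second fundamental form is $O(t)$. This follows from the $C^2$ estimate up to radius $s_2$, and from compactness of $S$ beyond it. Parts (i) and (ii) follow.

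For (iii), we use the standard estimate for curves of small curvature. Join $x$ to $x'$ by a geodesic of the induced metric, which is complete. Its image is a unit-speed curve in $\mathbb H^3$ with curvature at most some $\varepsilon\in(0,1)$, where $\varepsilon=O(t)$. Let $J(s)$ be the distance from its initial point after arc length $s$. Then $J'(0+)=1$, and the Hessian of the distance function gives
$$
J''\ge\{1-(J')^2\}\coth J-\varepsilon\sqrt{1-(J')^2}.
$$
At a first point with $J'=\sqrt{1-\varepsilon^2}$, the right side would be positive, which is impossible. So the distance between the endpoints is at least $\sqrt{1-\varepsilon^2}$ times the length of the curve. That length is at least $\{1-O(t)\}d_H(x,x')$. ∎

### C.3 A representation with distortion below $L$

Shrinking the optimal profile reduces the largest angular stretch faster than it reduces the smallest stretch. In the disk this gains nothing, because the radial stretch still tends to $k$ at infinity. Lemma 3 removes that obstruction.

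**Construction.** Put $r_j=r_*+j$. By Lemma 2, the angular stretch of $\rho_*$ is $k$ on $[r_*,\infty)$. Its radial stretch lies in $[h'(r_1),k)$ on $[r_1,\infty)$, and $h'(r_1)>a_*$.

Choose a smooth $\psi\ge0$, supported in $(r_1,r_5)$ and positive on $[r_2,r_4]$. Set $\rho_0=\rho_*-\psi$. If $\psi$ is small enough in $C^1$, there is $\gamma>0$ such that:

- both stretches of $\rho_0$ lie in $[a_*,k]$, and $\rho_0'<k$ everywhere;
- both are at least $a_*+2\gamma$ on $[r_1,\infty)$;
- both are strictly less than $k$ on $[r_2,r_4]$.

Apply Lemma 3 with $s_1=\rho_0(r_2)$ and $s_2=\rho_0(r_3)$, and put $\delta=ct^2/2$. Let $m$ be a bounded smooth function with derivative in $[0,1]$ and $m(s)=s$ on $[0,2]$. Let $T_\delta$ be the radial representation with profile
$$
\rho_\delta=\rho_0-\delta\,m(\rho_0).
$$
For small $t$ it is a diffeomorphism onto the disk. We show that the continuously differentiable map $F_t=Q_t\circ T_\delta$ has distortion below $L$ when $t$ is small.

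**Upper bound.** Neither stretch of $\rho_\delta$ exceeds the corresponding stretch of $\rho_0$. Concavity of $\log\sinh$ gives
$$
\frac{\sinh\rho_\delta}{\sinh\rho_0}\le\exp\{-\delta\,m(\rho_0)\coth\rho_0\}.
$$
Outside any neighbourhood of zero, $m(s)\coth s$ is bounded below by a constant greater than one. Near $r=0$, the angular stretch of $\rho_0$ is close to $a_*<k$. Hence there is $\tau\in(1,2)$ such that, for all small $\delta$, the angular stretch of $T_\delta$ is everywhere at most $k(1-\tau\delta)$.

On $[0,r_2]$, the radial stretch is bounded away from $k$, and $Q_t$ acts as $\iota$. On $[r_2,r_4]$, both stretches are bounded away from $k$, and this margin absorbs the factor $1+O(t)$ in Lemma 3(ii). On $[r_4,\infty)$, we have $\rho_\delta\ge s_2$ for small $\delta$, so $\|dF_t\|\le k(1-2\delta)$. Together these bounds give
$$
b(F_t)\le k(1-\tau\delta). \tag{20}
$$

**Lower stretches.** Put $a_\delta=(1-\delta)a_*$. The radial stretch of $T_\delta$ is at least $(1-\delta)\rho_0'\ge a_\delta$. On $[r_*,\infty)$, the angular stretch of $\rho_0$ is at least $a_*+2\gamma$. It changes there by a uniform factor $1-O(\delta)$, because $m$ is bounded.

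On $[0,r_*]$, we have $\rho_\delta\ge a_\delta r$. The function $\operatorname{arsinh}(a_\delta f)-a_\delta r$ vanishes at zero. It is negative at $r_*$ for small $\delta$, since
$$
\operatorname{arsinh}\{a_*f(r_*)\}<h(r_*)=a_*r_* .
$$
By Lemma 1, it is nonpositive on $[0,r_*]$. So $\sinh\rho_\delta\ge a_\delta f$ there.

For small $\delta$, both stretches of $T_\delta$ are therefore at least $a_\delta$ everywhere, and at least $a_*+\gamma$ on $[r_1,\infty)$.

**Lower bound for distances.** Take distinct populations $\eta,\eta'$. If both have Fisher radius at most $r_2$, then $Q_t$ preserves the distance between their images. Their distance ratio under $F_t$ is at least $a_\delta$.

Otherwise, consider the geodesic segment from $T_\delta\eta$ to $T_\delta\eta'$. Its part inside the disk $T_\delta(D_{r_1})$ has length at most $2kr_1$. If this part is nonempty, the remainder has length at least $\rho_\delta(r_2)-\rho_\delta(r_1)\ge a_*$. So a proportion at least $\zeta=a_*/(a_*+2kr_1)$ of the segment lies outside that disk. Pulling the segment back by $T_\delta$ gives
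$$
d_F(\eta,\eta')\le\left\{\frac{1-\zeta}{a_\delta}+\frac{\zeta}{a_*+\gamma}\right\}d_H(T_\delta\eta,T_\delta\eta').
$$
The factor in braces does not depend on the pair. As $t\to0$, it tends to a number strictly below $1/a_*$. This margin absorbs the factor $1-O(t)$ in Lemma 3(iii). For small $t$, all these pairs have distance ratio at least $a_*$ under $F_t$.

Hence $a(F_t)\ge(1-\delta)a_*$. With (20),
$$
\operatorname{dist}(F_t)\le L\,\frac{1-\tau\delta}{1-\delta}<L .
$$
This proves Theorem 2(b). ∎
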